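# Smallest and sparsest worst case examples of an exterior point algorithm for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest exterior point algorithm solves an $n\times n$ assignment problem in at most $n(n-1)/2$ iterations. Papamanthou, Paparrizos, Samaras and Stergiou attained this bound with examples whose costs and number of arcs are both quadratic in $n$. We determine, for $n\ge5$, how small an example can be if it must attain the bound under every way of breaking ties. For complete matrices of non-negative integers, the least possible largest entry is exactly $3n-9$. If no tie may occur, it is exactly $n(n-1)/2+1$. If arcs may be deleted, the least possible number of arcs is exactly $4n-6$. A further example has fewer than $5n$ arcs and costs below $5n$. Finally, complete matrices with entries in $\{0,\dots,C\}$, $C\ge1$, can force $\Theta(n\min\{n,C\})$ iterations under every way of breaking ties, and no more.

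*MSC:* 90C08; 90C27; 90C35

*Keywords:* Assignment problem; Exterior point algorithm; Worst case examples; Degeneracy

## 1. Introduction

Several simplex type algorithms solve the Assignment Problem (AP) of size $n$ in $O(n^2)$ iterations. They include Balinski's signature method [1], the exterior point algorithm of Paparrizos [2], and the forest algorithms of Achatz, Kleinschmidt and Paparrizos [3] and of Akgül and Ekin [4]. Starting solutions for the exterior point algorithm are compared in [5]. We study the Dual Forest Algorithm of [3], which needs at most $n(n-1)/2$ iterations.

The classical hard instances are dense and have product costs. Machol and Wien [6] proposed such a matrix for the AP. Balinski [7] used the costs $(m-i)(j-1)$ to show that his bound for dual transportation polyhedra is sharp. The closest earlier result is that of Papamanthou, Paparrizos, Samaras and Stergiou [8, Theorem 5], who adapted Balinski's costs so that the Dual Forest Algorithm takes exactly $n(n-1)/2$ iterations. Their matrix has largest entry at least $n(n-1)$, and it has $n(n+1)/2$ entries besides those filled with a large constant. We know of no later reduction of either quantity. This leaves open whether the worst case can occur on sparse graphs or with small costs.

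We show that it can, and we find the exact limits. Ties have to be taken into account, because even the zero matrix takes $n(n-1)/2$ iterations if they are broken badly. We therefore require an example to take this number of iterations *however ties are broken*. For $n\ge5$ we prove the following.

- A complete example with non-negative integer costs must have an entry of at least $3n-9$, and this value suffices.
- If no ties may occur, the corresponding value is $n(n-1)/2+1$.
- An example must have at least $4n-6$ arcs, and this number suffices, even in a planar graph.
- One example has both $5n-10$ arcs and non-negative integer costs of at most $5n-12$.

We also find, up to a constant factor, how many iterations can be forced by complete matrices with entries in $\{0,\dots,C\}$. All these results concern iteration counts, not the running time of an implementation.

Section 2 states the problem and the algorithm. Section 3 derives the structure shared by all worst case examples. Section 4 gives the constructions and the main theorems. Section 5 contains a numerical illustration and Section 6 the conclusions.

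## 2. Basic definitions

### 2.1. Mathematical formulation

Put $N=n-1$. We number the rows $1,\dots,n$ and the columns $0,\dots,N$. The AP and its dual are

$$\text{(P)}\quad \min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_jx_{ij}=1,\ \sum_ix_{ij}=1,\ x\ge0\Big\},$$

$$\text{(D)}\quad \max\Big\{\sum_iu_i+\sum_jv_j:\ s_{ij}=c_{ij}-u_i-v_j\ge0\Big\}.$$

The arc $(i,j)$ has row $i$ as its tail and column $j$ as its head. It is *tight* if $s_{ij}=0$. An entry $+\infty$ denotes a missing arc, and we assume that an assignment of finite cost exists. A *matrix of integers* has no missing arcs.

### 2.2. The Dual Forest Algorithm

The algorithm maintains a spanning forest of tight arcs. Each tree is rooted at a column, and each non-root column has exactly one child. The set $F^S$ consists of the nodes of the trees whose root has degree at least two, and $F^D$ consists of all other nodes. We state the pivot rule in full, and all our results refer to this statement.

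**Algorithm 1.** Set $v=0$ and $u_i=\min_jc_{ij}$. Make each row a child of a column attaining its minimum. While $F^S\neq\emptyset$, repeat the following steps.

1. Let $\delta=\min\{s_{ij}:i\in F^S,\ j\in F^D\}$. Add $\delta$ to $u_i$ for the rows of $F^S$, and subtract $\delta$ from $v_j$ for its columns.
2. The tight arcs $(i,j)$ with $i\in F^S$ and $j\in F^D$ are now called *admissible*. Choose one, $(g,h)$, as the entering arc. We also say that column $h$ *enters*.
3. If $h$ is not isolated, delete the arc between $h$ and its parent, if there is one. Attach the subtree of $h$ below $g$.
4. If $h$ is isolated, consider the path from $g$ to its root and delete the arc at the root. Join the cut-off tree to $h$ by $(g,h)$, and root it at $h$.
5. Recompute $F^S$ and $F^D$.

The *time* $\tau$ is the sum of all values of $\delta$ so far. The time of an iteration is read after its Step 1.

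In [8] the dual change is postponed until nodes change sides, which produces the exterior points. This amounts to using $u_i-\tau$ and $v_j+\tau$ on $F^S$. It adds the same constant to all reduced costs compared in Step 1, so the entering arcs are the same. The initialization in [8] is printed with degree threshold one instead of two, which makes no difference when all rows start at one column.

An *execution* is a run with some resolution of the ties in the initialization and in Step 2. It is *full* if it has $n(n-1)/2$ iterations. A *worst case matrix* is one for which every execution is full. A matrix is *tie-free* if neither kind of tie occurs.

## 3. Methodology

A *stage* ends whenever an isolated column enters. We number the stages $1,2,\dots$ in order of occurrence. Let $d_t$ be the time at which stage $t$ ends, with $d_0=0$. The first lemma is the counting argument of [3], together with its case of equality.

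**Lemma 1.** *An execution has at most $n(n-1)/2$ iterations. It is full if and only if all rows start at one column, say column $0$, and stage $t$ has $t$ iterations for $1\le t\le N$. In a full execution the following hold for $1\le t\le N-1$.*

*(a) After stage $t$, the set $F^S$ consists of column $0$ and its children. Apart from isolated columns, $F^D$ is a single tree $Q_t$ with $t$ rows and $t$ columns. Its root $j_t$ is the column that entered last.*

*(b) Exactly one child of column $0$ occurs as a tail of entering arcs in stage $t$.*

*(c) In stage $t+1$ the columns of $Q_t$ enter one at a time, each after all columns below it. Each brings only its child into $F^S$. In particular, $j_t$ is the last of them.*

**Proof.** Suppose that $k$ columns are isolated. Every other tree of $F^D$ has as many rows as columns, so

$$F^S\text{ has exactly }k\text{ more rows than columns.}\tag{1}$$

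Every tree of $F^S$ has more rows than columns, so the algorithm stops exactly when $k=0$. Each stage lowers $k$ by one.

At the start of a stage, $F^D$ has at most $n-k-1$ non-isolated columns. Every iteration but the last moves at least one of them to $F^S$, so the stage has at most $n-k$ iterations. Summing over $k\le N$ gives the bound and the condition for equality.

Equality in stage $t+1$ requires that column $0$ be the only column of $F^S$ at its start, and that columns move singly. Hence everything attached during stage $t$ lies in the one branch cut off at its end. Statements (a)–(c) follow. □

Whenever all rows start at one column, we call it column $0$ and subtract the row minima, so that $c_{i0}=0$. This changes no execution. It keeps a non-negative integer matrix non-negative and integral, and does not increase its largest entry. The children of column $0$ are called *free* rows. After Step 1 of any iteration,

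$$u_i\le\tau\ \text{ with equality for free rows},\qquad v_j\le0\ \text{ with equality for isolated columns.}\tag{2}$$

In particular, an arc $(i,j)$ cannot be tight before time $c_{ij}$.

Within stage $t$, let $T(x)$ be the time at which node $x$ joins $F^S$. Put $T(x)=d_{t-1}$ if it is there from the start, and $T(x)=d_t$ if it never joins. Over the stage,

$$u_i\text{ increases by }d_t-T(i),\qquad v_j\text{ decreases by }d_t-T(j).\tag{3}$$

The *due time* of $(i,j)$ is $T(i)+s_{ij}$, with $s_{ij}$ taken at the start of the stage. At this time the arc becomes admissible, provided that $i$ has joined $F^S$ and $j$ has not. For a free row the due time is $c_{ij}-v_j$.

A *$t$-matching* is a matching of $t$ arcs that avoids column $0$. It is *optimal* if it has minimum cost among $t$-matchings. Let $\mu_t$ match each column of $Q_t$ to its child, and let $\mu_0=\emptyset$.

**Lemma 2.** *In a full execution, $\mu_t$ is optimal for $1\le t\le N-1$. All arcs of every optimal $t$-matching are tight at the end of stage $t$.*

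**Proof.** The cost of a matching is the sum of its reduced costs and of the dual variables of its nodes. By (2), $Q_t$ contains $t$ rows with smallest $u_i$, and $t$ columns with smallest $v_j$ among $j\ne0$. The arcs of $\mu_t$ are tight and $s\ge0$. Both claims follow. □

In Lemmas 3–6, **$c$ is a worst case matrix and $1\le t\le N-1$**. The method is to break a tie differently and use the fact that the new execution must also satisfy Lemma 1.

**Lemma 3.** *After stage $t$, no isolated column has a tight arc. The last iteration of stage $t+1$ has $\delta>0$.*

**Proof.** Suppose that $(g,y)$ is tight and $y$ is isolated after stage $t$. In stage $t+1$ this arc is admissible as soon as $g$ is in $F^S$. The stage cannot end early, so $g$ must be the last row to join, namely the child of $j_t$.

Thus $(g,j_t)$ was the last entering arc of stage $t$, and $(g,y)$ could have been chosen instead. Make that choice, and then copy the first $t-1$ iterations of the original stage $t+1$. The original $t$th entering arc is now admissible. Its head $j_t$ is isolated in the new execution, so the stage can end after $t$ iterations. This is a contradiction.

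Now suppose that the last iteration of stage $t+1$ has $\delta=0$ and entering arc $(g,y)$. If $g$ was in $F^S$ before the preceding iteration, the arc was already admissible in that iteration, and the stage could have ended early. Otherwise $g$ and $y$ were both in $F^D$ during all earlier dual changes of the stage. Then $(g,y)$ was tight after stage $t$, contrary to the first claim. □

**Lemma 4.** *In stage $t+1$, at most one column of $Q_t$ enters at time $d_t$.*

**Proof.** Let $(r,x)$ be the first entering arc of stage $t$. Suppose that a row which was free during stage $t$ has a tight arc to a column $z$ of $Q_t$ at the end of that stage. This arc was admissible when $z$ entered. It can replace the entering arc of $z$, and the later entering arcs of the stage remain admissible.

If some column enters at time $d_t$ in stage $t+1$, then a row $r'\ne r$ that is still free has a tight arc into $Q_t$. By the replacement just described and Lemma 1(b), every such arc has head $x$.

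Row $r$ has no tight arc to a column $z\neq x$ of $Q_t$ either. Otherwise we could use both $(r',x)$ and $(r,z)$ in stage $t$, again contradicting Lemma 1(b). Hence $r$ is the child of $x$ in $Q_t$.

The first iteration of stage $t+1$ therefore moves $x$ and $r$ to $F^S$. By the above and Lemma 3, no row of $F^S$ then has a tight arc into $F^D$. So the next $\delta$ is positive. □

The next proof begins with the standard exchange argument for successive shortest paths (see, e.g., [9]).

**Lemma 5.** *Every optimal $t$-matching equals $\mu_t$ in some execution. If the matchings $\mu_t$ of two executions cover the same rows, then $j_t$, $d_t$, $F^S$, $u$ and $v$ agree at the end of stage $t$.*

**Proof.** We prove the first claim by induction on $t$, the case $t=0$ being trivial. Let $\mu$ be an optimal $t$-matching and $\mu'$ an optimal $(t-1)$-matching. Some component $P$ of $\mu\triangle\mu'$ is a path with one more arc in $\mu$ than in $\mu'$. The matchings $\nu=\mu\triangle P$ and $\mu'\triangle P$ have sizes $t-1$ and $t$, and the same total cost as $\mu'$ and $\mu$. Hence $\nu$ is optimal. Take an execution with $\mu_{t-1}=\nu$.

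Write the arcs of $\mu$ on $P$ as $(r_0,z_1),(r_1,z_2),\dots,(r_{k-1},z_k)$. Here $r_0$ is free, $r_l$ is the child of $z_l$ for $1\le l<k$, and $z_k$ is isolated. In stage $t$, choose the first unused arc of this list whenever it is admissible.

By Lemma 2 all these arcs are tight at the end of the stage. By (3), the due time of $(r_l,z_{l+1})$ is therefore $T(z_{l+1})$, and

$$T(z_1)\le\dots\le T(z_k)=d_t.$$

Suppose that the first $l$ arcs have entered and that $z_{l+1},\dots,z_k$ are still in $F^D$. None of these columns, and no isolated column, enters before time $T(z_{l+1})$. In the first subsequent iteration at that time, $(r_l,z_{l+1})$ is admissible and is chosen. So all $k$ arcs enter. Rooting the cut-off tree at $z_k$ gives $\mu_t=\nu\triangle P=\mu$.

For the second claim, Lemmas 2 and 3 show that all optimal $t$-matchings cover the same columns. The same holds for $t-1$, so $j_t$ does not depend on the execution.

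Let $(u,v)$ and $(u',v')$ be the two dual solutions, and let $Q_t$ be the tree of the first execution. We have $v'_{j_t}=v_{j_t}=0$. Let $x,r,z$ be a column, its child, and a child of that row in $Q_t$. By Lemma 2, $(r,x)$ is tight in both executions. If $v'_x\le v_x$, then

$$v'_z\le c_{rz}-u'_r=c_{rz}-c_{rx}+v'_x\le c_{rz}-c_{rx}+v_x=v_z.$$

So $v'\le v$ on $Q_t$, and equality follows by symmetry. Consequently $u'=u$ on $Q_t$. The tree contains a row that was free during stage $t$, so $d_t$ is the largest $u_i$ on $Q_t$. Hence the two times agree. The remaining dual variables are determined by (2) and $v_0=-d_t$. □

**Lemma 6.** *In stage $t+1$, at most two columns of $Q_t$, counting $j_t$, enter at time $T(j_t)$.*

**Proof.** Let $Y$ be the set of these columns, and suppose that $m=|Y|\ge3$. Consider the moment at which the first of them is about to be chosen.

Tracing entering arcs backwards from $j_t$ gives distinct columns $y_1,\dots,y_k=j_t$ of $Y$, with children $r_1,\dots,r_k$. At this moment $y_1$ has an admissible arc, and every arc $(r_l,y_{l+1})$ is tight. We could let these columns enter consecutively, so Lemma 1(c) gives $k=m$. Both ends of each arc $(r_l,y_{l+1})$ have been in $F^D$ since the stage began. These arcs were therefore tight at the end of stage $t$.

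The columns above $y_1$ in $Q_t$ enter after it, so they belong to $Y$. Thus the parent of $y_1$ is $r_p$ for some $2\le p\le m$. In $\mu_t$, replace $(r_1,y_1),\dots,(r_p,y_p)$ by

$$(r_p,y_1),\ (r_1,y_2),\ \dots,\ (r_{p-1},y_p).$$

The new matching is tight and covers the same nodes, so it is optimal. By Lemma 5 it occurs in another execution with the same root, dual solution and set $F^S$.

Columns outside $Y$ have the same children in both executions. By Lemma 1(c), we can therefore copy stage $t+1$ up to the moment considered above. Now let $y_1$ enter. It brings $r_p$ into $F^S$. If $p<m$, continue with $(r_p,y_{p+1}),\dots,(r_{m-1},y_m)$. If $p=m$, continue with $(r_m,y_m)$. In both cases $j_t=y_m$ enters before $y_2$, contradicting Lemma 1(c). □

## 4. Proof of correctness

Let $n\ge5$. We define three matrices $a$, $b$ and $w$. In each, column $0$ is zero, some further entries are listed, and every remaining entry equals a constant $M$. We always have $M\ge d_N$. By (2), the arcs of cost $M$ can therefore be ignored before time $d_N$. In each construction only the last iteration takes place at that time.

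The first matrix keeps the essentially triangular shape used in [8], but makes almost all columns of a stage enter at the same time. Its listed entries are

$$a_{1j}=a_{2j}=j\quad(1\le j\le3),\qquad a_{31}=2,$$

and, for $4\le i\le N$,

$$a_{ij}=\begin{cases}i-2,&j=1,\\ i,&j=2,\ i\text{ even},\\ i+1,&j=3,\ i\text{ odd},\\ i+2j-5,&4\le j<i,\\ 3i-6,&j=i.\end{cases}\tag{4}$$

**Lemma 7.** *With $M=3n-9$, the matrix $a$ is a worst case matrix with largest entry $3n-9$.*

**Proof.** No listed entry exceeds $3N-6=M$. Disregard the rows $i\ge5$ for the moment. The first four stages then allow exactly the following choices.

| Stage | Entering columns, in order | Times | Tails of the entering arcs |
|---|---|---|---|
| 1 | 1 | 1 | row 1 or 2 |
| 2 | 1; 2 | 1; 2 | the other of rows 1, 2; row 1 or 2 |
| 3 | 1; 2; 3 | 3; 3; 4 | row 3 or 4; the child of column 1; row 1 or 2 |
| 4 | 1; 2; 3; 4 | 4; 5; 5; 6 | the other of rows 3, 4; row 4; the child of column 2; row 4 |

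The values $(v_1,\dots,v_t)$ after these stages are $(0)$, $(-1,0)$, $(-2,-1,0)$ and $(-4,-2,-1,0)$. In every possible $Q_3$, the child of column 1 is row 3 or 4 and is a leaf.

Put $e(t)=2$ for even $t$ and $e(t)=3$ for odd $t$. We claim that after stage $t$, for $4\le t\le N-1$,

$$d_t=3t-6,\quad v_1=4-2t,\quad v_2=6-2t,\quad v_j=2j+1-2t\ \ (3\le j<t),\quad v_t=0,\tag{5}$$

and that $Q_t$ has root $t$ and the following form.

- Row 3 is the child of column 1. Rows 1 and 2 are the children of columns 2 and 3, in some order. Row $j$ is the child of column $j$ for $4\le j\le t$.
- Columns $1,e(t),4,\dots,t-1$ are the children of row $t$. Column $e(t+1)$ is attached to the child of column $e(t)$.

The table gives this for $t=4$. Assume it for $t$.

By (5), a listed arc from a free row $i>t$ has due time $d_t+i-t$ if its head is in $\{1,\dots,t-1\}$. Its due time is $d_t+i-t+1$ if its head is $t$. Among listed arcs to isolated columns, $(t+1,t+1)$ is due at $d_t+3$ and all others later. For $t=4$, this shows that the arcs from rows $i\ge5$ to columns $j\ne0$ still have positive reduced costs. The reduced costs of a free row never increase, so we were entitled to disregard these rows in the table.

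Next, $u_1=u_2=2t-4$, and $u_i=i+2t-7$ for $4\le i<t$. Substitution shows that the four arcs from rows 1, 2 to columns 2, 3 are tight. Every other listed arc of a row $i<t$ has reduced cost 1, except the arc to its parent.

Stage $t+1$ is therefore as follows. At time $d_t+1$, columns $1,e(t+1),4,\dots,t-1$ enter through row $t+1$, in any order. Column $e(t)$ enters at the same time, but only after $e(t+1)$ and through its child. Column $t$ enters at time $d_t+2$ and column $t+1$ at time $d_t+3$, both through row $t+1$.

Every such order moves one column at a time, so the stage has $t+1$ iterations. By (3), the claim carries over to $t+1$. Additional ties in the last iteration of stage $N$ do not affect the count. □

The second matrix makes the algorithm traverse one path in alternating directions. Put $\sigma_i=i(i+1)/2$. The listed entries are

$$\begin{gathered}b_{ii}=\sigma_i\ \ (1\le i\le N),\qquad b_{21}=2,\qquad b_{12}=3,\\ b_{i+1,i-1}=\sigma_i\ \ (2\le i\le N-1),\qquad b_{i-1,i+1}=\sigma_i+2\ \ (2\le i\le N-2).\end{gathered}\tag{6}$$

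**Lemma 8.** *For $n(n-1)/2+1\le M\le+\infty$, the matrix $b$ is a tie-free worst case matrix. For $M=+\infty$ its graph is planar and has $4n-6$ arcs.*

**Proof.** There are $3N-3$ listed arcs and $n$ arcs at column $0$. The listed arcs form a subgraph of a ladder, which is outerplanar. Adding column $0$ thus gives a planar graph.

For $t\ge2$, let $\Pi_t$ be the path on $\{1,\dots,t\}$ with edges $\{1,2\}$ and $\{i,i+2\}$, $1\le i\le t-2$. Its ends are $t-1$ and $t$. We claim the following after stage $t$, for $2\le t\le N-1$.

- We have $d_t=\sigma_t$, $j_t=t$ and $v_{t-1}=-1$. Row $i$ is the child of column $i$ for $i\le t$.
- If $\{i,j\}$ is an edge of $\Pi_t$ with $i$ nearer to $t$, then $(i,j)\in Q_t$ and $s_{ji}=1$.

The first two stages use $(1,1),(2,1),(2,2)$ at times $1,2,3$, without ties. This gives the claim for $t=2$.

In stage $t+1$, the arc $(t+1,t-1)$ is due at $\sigma_t+1$. The arcs of reduced cost 1 then bring in the columns along $\Pi_t$, one per unit of time. Column $t$ enters at $\sigma_t+t$, and $(t+1,t+1)$ enters at $\sigma_{t+1}$.

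The old tree arcs do not compete, since their heads have entered by the time their tails are in $F^S$. Only two other listed arcs can have cost at most $\sigma_{t+1}$. The arc $(t+2,t)$ is due at $\sigma_{t+1}$, after its head has entered. The arc $(t-1,t+1)$ starts with reduced cost $t+1$ and is due at $\sigma_{t+1}+1$. Hence the stage has $t+1$ iterations and no ties.

At its end $v_t=-1$, and the old tree arcs $(i,j)$ with $i\neq j$ have reduced cost 1. So does $(t-1,t+1)$, which is listed if $t+1\le N-1$. This completes the induction. □

In the third matrix, rows 1 and 2 take turns collecting the other columns. Put $\eta(i)=1$ for odd $i$ and $\eta(i)=2$ for even $i$. The listed entries are

$$\begin{gathered}w_{11}=1,\quad w_{12}=4,\quad w_{21}=2,\quad w_{22}=3,\qquad w_{1j}=w_{2j}=3j-1\ \ (3\le j\le N-1),\\ w_{ii}=5i-7,\qquad w_{i,\eta(i)}=2i-4+w_{\eta(i),\eta(i)}\qquad(3\le i\le N).\end{gathered}\tag{7}$$

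**Lemma 9.** *For $5n-12\le M\le+\infty$, the matrix $w$ is a worst case matrix. Column $0$ and the listed entries occupy $5n-10$ positions, and none of these entries exceeds $5n-12$.*

**Proof.** The second statement is read off from (7). For the first, write $p=\eta(t)$ and $q=\eta(t+1)$. We claim that after stage $t$, for $2\le t\le N-1$,

$$d_t=5t-7,\qquad u_p=3t-3,\qquad u_q=3t-4,\qquad v_j=3j+2-3t\ \ (3\le j<t).$$

We also claim that $j_t=t$, that row $i$ is the child of column $i$ for $i\le t$, and that columns $q,3,\dots,t-1$ are children of row $p$. For $t\ge3$, column $p$ is the child of row $t$. The arcs $(1,1),(2,1),(2,2)$ enter at times $1,2,3$, which gives the case $t=2$.

The claim gives the following due times in stage $t+1$, measured from $d_t$. We use $u_i=2i+3t-9$ for $3\le i<t$, and $s_{12}+s_{21}=2$. Arcs whose tails join $F^S$ only with or after their heads are omitted.

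| Head | Entering tail | Due time | Due times of other listed arcs |
|---|---|---|---|
| $q$ | $t+1$ | 1 | other free rows: at least 5 |
| $3,\dots,t-1$ | $q$ | 2 | none |
| $p$ | $q$ | 3 | free rows and rows $3,\dots,t-1$: at least 4 |
| $t$, if $t\ge3$ | $q$ | 4 | row $p$: 5 |
| $t+1$ | $t+1$ | 5 | other arcs to any isolated column: at least 7 |

Each column enters after those below it, so the stage has $t+1$ iterations. By (3), $u_q$ rises by 4 and $u_p$ by 2. Each $v_j$ with $3\le j<t$ falls by 3, and $v_t$ becomes $-1$ if $t\ge3$. Together with the entering arcs, this gives the claim for $t+1$. □

We can now prove the main result.

**Theorem 10.** *Let $n\ge5$.*

*(i) Among $n\times n$ worst case matrices of non-negative integers, the least possible largest entry is $3n-9$.*

*(ii) Among those that are also tie-free, it is $n(n-1)/2+1$.*

*(iii) If missing arcs are allowed, the least possible number of arcs of an $n\times n$ worst case matrix is $4n-6$. No instance with fewer arcs has even one full execution.*

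*(iv) There is a worst case matrix with $5n-10$ arcs and costs in $\{0,\dots,5n-12\}$. It remains a worst case matrix when all missing arcs are given cost $5n-12$.*

**Proof.** Lemmas 7–9 give (iv) and the upper bounds in (i)–(iii). For the lower bounds, normalize the matrix as in Section 3. In the last iteration of a full execution there are two free rows and one isolated column $h$. By (2), both of these rows satisfy

$$c_{ih}=d_N+s_{ih}\ge d_N.\tag{8}$$

(i) Every row minimum is unique, since otherwise some execution would not start with all rows at one column. All times are integers, so $d_1\ge1$.

Consider stage $t+1$, where $1\le t\le N-1$. Lemma 3 gives $d_{t+1}\ge T(j_t)+1$, and in particular $d_2\ge d_1+1$. If $t\ge2$, Lemma 4 gives $T(j_t)\ge d_t+1$. If $T(j_t)=d_t+1$, then Lemmas 4 and 6 show that $Q_t$ has at most three columns. Hence $T(j_t)\ge d_t+2$ for $t\ge4$. Adding the lengths of the stages gives

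$$d_N\ge1+1+2+2+3(N-4)=3n-9,$$

and (8) completes the proof.

(ii) We claim that before each iteration, the only tight arc outside the forest is the arc deleted in the preceding iteration, if any. Moreover, this arc has its tail in $F^D$ and its head in $F^S$. The claim holds initially because the row minima are unique.

If it holds before an iteration, then $\delta>0$. The previously deleted arc ceases to be tight. Exactly one new arc becomes tight, and it enters. Unless the iteration is the last, the newly deleted arc has the stated direction, by Steps 3 and 4 and Lemma 1. This proves the claim.

Thus every iteration has $\delta\ge1$, and $d_N\ge n(n-1)/2$. At most one of the two arcs in (8) is tight, so the other has cost at least $n(n-1)/2+1$.

(iii) A full execution uses the $n$ arcs at column $0$, the $2N-3$ arcs of $Q_{N-1}$, and the $N$ entering arcs of stage $N$. None of these entering arcs belongs to $Q_{N-1}$. Indeed, by Lemma 1(c), neither the child nor the parent of a column of $Q_{N-1}$ is in $F^S$ before that column enters. The three sets are therefore disjoint, and they contain $4n-6$ arcs. □

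Costs below the threshold $3n-9$ can still force many iterations. Let $I(n,C)$ be the largest $K$ such that some $n\times n$ matrix with entries in $\{0,\dots,C\}$ takes at least $K$ iterations in every execution. In the upper bound below, degenerate pivots are steered towards a fixed target. Kukharenko and Sanità [10] use a related idea for the primal simplex method.

**Theorem 11.** *For all integers $n\ge2$ and $C\ge1$,*

$$\frac n2\min\Big\{\Big\lceil\frac C3\Big\rceil,\,n-1\Big\}\le I(n,C)\le\min\Big\{(2C+3)n,\ \frac{n(n-1)}2\Big\}.$$

*In particular, $I(n,C)=\Theta(n\min\{n,C\})$.*

**Proof.** *Upper bound.* A root in $F^S$ has been there from the start, so its dual variable is $-\tau$ and its children have $u_i\ge\tau$. An isolated column has $v_j=0$. Dual feasibility shows that every iteration has time in $\{0,\dots,C\}$.

While the time stays at a value $\theta$, the set of tight arcs is fixed. Take a maximum matching $\mu$ of tight arcs, with all columns allowed. Choose entering arcs from $\mu$ for as long as one is admissible.

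In an iteration that does not end a stage, the deleted arc, if any, shares its column with the entering arc. It is therefore not in $\mu$, and the number of arcs of $\mu$ in the forest increases. An iteration that ends a stage does not decrease this number. So at most $n$ iterations of the first kind occur.

Suppose that no arc of $\mu$ is now admissible and that $k$ columns are isolated. By (1), $|\mu|\le n-k$. The current stage cannot end at time $\theta$, because the resulting forest would contain a tight matching of size $n-k+1$. Hence fewer than $n$ further iterations occur at this time. Summing over $\theta$, and adding the at most $N$ iterations that end stages, gives the bound $(2C+3)n$. The other bound is Lemma 1.

*Lower bound.* Let $k=\min\{\lceil C/3\rceil,N\}$. If $k=1$, take zeros in column $0$ and ones elsewhere, which forces $N\ge n/2$ stages.

Otherwise put $p=n-k$ and $D_t=1+3(t-p)$, so that $D_N\le C$. Let column $0$ be zero, and let $c_{ii}=1$ for $i\le p$. For $p<i\le N$ put

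$$c_{ij}=1+i-p\ \ (1\le j\le p),\qquad c_{ij}=D_j+i-j+1\ \ (p<j<i),\qquad c_{ii}=D_i.$$

Give all other arcs cost $C$. They are not tight before time $D_N$.

The first $p$ stages take one iteration each, at time 1, and produce $p$ separate matched pairs. We claim that after stage $t$, for $p\le t<N$,

$$d_t=D_t,\qquad v_j=-2(t-p)\ \ (1\le j\le p),\qquad v_j=1-2(t-j)\ \ (p<j<t).$$

We also claim that row $i$ is the child of column $i$ for $i\le t$. For $t>p$, columns $1,\dots,t-1$ are children of row $t$.

Given this, a listed arc from a free row $i$ to a column $1\le j\le t$ is due at $D_t+i-t$. The only exception is $j=t>p$, where it is due one unit later. The listed off-diagonal arcs of rows $p<i<t$ have reduced cost 1. The earliest listed arc to an isolated column is $(t+1,t+1)$, due at $D_t+3$.

Thus columns $1,\dots,t+1$ enter singly through row $t+1$, apart from a possible tie in the very last iteration. By (3), the claim carries over to $t+1$. Every execution therefore has

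$$p+\sum_{t=p+1}^Nt=\frac{k(N+p)}2\ge\frac{kn}2$$

iterations. □

## 5. Numerical illustration

For $n=6$ the first two constructions are

$$a=\begin{pmatrix}0&1&2&3&9&9\\0&1&2&3&9&9\\0&2&9&9&9&9\\0&2&4&9&6&9\\0&3&9&6&8&9\\0&9&9&9&9&9\end{pmatrix},\qquad b=\begin{pmatrix}0&1&3&5&M&M\\0&2&3&M&8&M\\0&3&M&6&M&M\\0&M&6&M&10&M\\0&M&M&10&M&15\\0&M&M&M&M&M\end{pmatrix},$$

with $M\ge16$. On $a$, the fifteen iterations of every execution have times

$$1\mid1,2\mid3,3,4\mid4,5,5,6\mid7,7,7,8,9.$$

On $b$ the times are $1,2,\dots,15$, and the last stage uses $(5,3),(3,1),(1,2),(2,4),(5,5)$.

Table 1 compares the examples at three of the sizes tested in [8]. Its values are evaluated from the formulas and do not come from computer runs. Arcs filled with the constant $M$ are not counted.

**Table 1.** Sizes of worst case examples.

| $n$ | Iterations | [8]: largest entry, at least | [8]: arcs | $a$: largest entry | $b$: arcs | $w$: largest entry | $w$: arcs |
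|---|---|---|---|---|---|---|---|
| 25 | 300 | 600 | 325 | 66 | 94 | 113 | 115 |
| 100 | 4 950 | 9 900 | 5 050 | 291 | 394 | 488 | 490 |
| 350 | 61 075 | 122 150 | 61 425 | 1 041 | 1 394 | 1 738 | 1 740 |

## 6. Conclusions

The Dual Forest Algorithm attains its maximum number of iterations on instances with linear costs and linearly many arcs, and no tie-breaking rule avoids this. For $n\ge5$, the exact thresholds are $3n-9$ for the largest entry of a complete non-negative integer matrix and $4n-6$ for the number of arcs. Such a matrix needs quadratic entries if ties are excluded. The two thresholds are attained here by different matrices, while the matrix $w$ is within factors $5/3+o(1)$ and $5/4$ of them simultaneously. We have not determined the exact trade-off between the two quantities.

## References

[1] M.L. Balinski, Signature methods for the assignment problem, Oper. Res. 33 (1985) 527–536.

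[2] K. Paparrizos, An infeasible (exterior point) simplex algorithm for assignment problems, Math. Program. 51 (1991) 45–54.

[3] H. Achatz, P. Kleinschmidt, K. Paparrizos, A dual forest algorithm for the assignment problem, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 4 (1990) 1–10.

[4] M. Akgül, O. Ekin, A dual feasible forest algorithm for the linear assignment problem, RAIRO Oper. Res. 25 (1991) 403–411.

[5] C. Papamanthou, K. Paparrizos, N. Samaras, A. Sifaleras, On the initialization methods of an exterior point algorithm for the assignment problem, Int. J. Comput. Math. 87 (2010) 1831–1846.

[6] R.E. Machol, M. Wien, A "hard" assignment problem, Oper. Res. 24 (1976) 190–192.

[7] M.L. Balinski, The Hirsch conjecture for dual transportation polyhedra, Math. Oper. Res. 9 (1984) 629–633.

[8] C. Papamanthou, K. Paparrizos, N. Samaras, K. Stergiou, Worst case examples of an exterior point algorithm for the assignment problem, Discrete Optim. 5 (2008) 605–614.

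[9] J. Edmonds, R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J. ACM 19 (1972) 248–264.

[10] K. Kukharenko, L. Sanità, On the number of degenerate simplex pivots, arXiv:2311.15799 (2023).
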